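# Non-Perturbative Analysis of the Error of Turbo Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

The difference between the belief of the turbo decoder and the true posterior marginals is studied at fixed noise and large block length. Ikeda, Tanaka and Amari approximated this error by a curvature term, assuming convergence and leaving the remainder unestimated. We determine the error for randomly interleaved turbo codes on the binary symmetric and Gaussian channels, at every noise level below the density evolution threshold. With probability tending to one, unless the most likely codeword is tied, the decoder converges to a stable equilibrium. In the expectation parameter, its error is an explicit sum over short cycles. This sum is of order one, whereas the curvature term tends to zero. In the natural parameter, the decoder overstates almost every log-likelihood ratio by a factor that tends to exactly two.

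## 1 Introduction

Turbo decoding [3] is belief propagation (BP) on a graph with loops [10], so its output differs from the marginals needed for MPM (maximization of the posterior marginals) decoding. The main result of Ikeda, Tanaka and Amari [7, Theorem 5] approximates the difference by a curvature term at the equilibrium. It comes from a second order Taylor expansion, evaluated where the expansion parameters equal one. Convergence to the equilibrium is assumed.

The loop series [6, 12] has since given exact expressions with exponentially many terms, and cluster expansions control their truncation under a decay hypothesis on the loops [11]. The error is known explicitly for a single loop [16]. Turbo equilibria have been studied locally [13] and at extreme noise levels [1]. Density evolution [14] describes the decoder only while the computation is tree-like. This controls the whole block when errors decay doubly exponentially [9], which fails for two constituent codes. Korada and Urbanke [8] allow arbitrarily many iterations, but their results concern hard decisions of low-density parity-check codes with degrees at least three. To our knowledge, the soft output of the turbo decoder at a fixed noise level has not been determined on these channels.

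We determine it throughout the region below the threshold. Theorem 1 proves convergence and stability. Theorem 2 gives the error in both coordinate systems of information geometry, with remainders that vanish, and shows that the curvature term captures asymptotically none of it. The main step is a bound on computation trees that cover parts of the graph arbitrarily many times.

Several tools are borrowed. These are deviations on computation trees [17], the counting of low-weight turbo codewords and its Poisson limit [2, 14], the separation of short cycles [5], and two-sided exploration from first passage percolation [4]. The rearrangement in Lemma 4 is akin to the sorting of graph covers in [15].

## 2 Framework

### 2.1 Turbo Codes and Their Graph

The information bits $\boldsymbol x\in\{-1,+1\}^N$ are uniformly distributed. Two copies of a recursive convolutional encoder produce $N$ parity bits each, $\boldsymbol y_1$ and $\boldsymbol y_2$. The second copy reads the bits in a uniformly random order. Both start in the zero state and are not terminated. The transfer function is $g_1/g_0$, where $g_0,g_1$ are coprime polynomials over $\mathbb F_2$, $g_0(0)=1$, $\deg g_0=\nu\ge1$, and $\deg g_1\le\nu$.

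The $3N$ bits are sent over the binary symmetric channel (BSC) with flipping probability $\sigma=(1-\tanh\beta)/2\in(0,1/2)$, or over the Gaussian channel with variance $\sigma^2=1/\beta$. With tildes for received values, the posterior is

$$p(\boldsymbol x)\propto\exp(c_0+c_1+c_2),\qquad c_0=\beta\tilde{\boldsymbol x}\cdot\boldsymbol x,\quad c_r=\beta\tilde{\boldsymbol y}_r\cdot\boldsymbol y_r .$$

The factorizable distribution $p_0(\boldsymbol x;\boldsymbol\theta)\propto\exp(c_0+\boldsymbol\theta\cdot\boldsymbol x)$ has natural parameter $\boldsymbol\theta$ and expectation parameter $\eta_i(\boldsymbol\theta)=\tanh(\beta\tilde x_i+\theta^i)$. The mean of $p$ is written $\boldsymbol\eta_{MPM}=\boldsymbol\eta(\boldsymbol\theta_{MPM})$. The maximizer of $p$ is written $\hat{\boldsymbol x}$ when it is unique; otherwise there is a *tie*. On the Gaussian channel, ties have probability zero.

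From now on $\boldsymbol x$ is the sent word, and other words are described in binary notation by their difference from it. We use two standard properties of the shift register.

- **(E1)** Input 0 fixes the zero state and permutes the other states. The two inputs lead to different states. Any state can reach any state in exactly $\nu$ transitions.
- **(E2)** From a nonzero state, $\nu$ consecutive zero inputs produce at least one parity 1.

A *detour* is a trellis path that leaves the zero state and either runs until its first return (*closed*) or never returns (*open*). Its *inputs* are the positions with input 1. A closed detour has at least two inputs, and is called a *link* if it has exactly two. These are $j$ periods of $g_0$ apart for some $j\ge1$. The parity weight $d_j$ of the link grows linearly in $j$ by (E2).

The graph $\mathcal G$ consists of two paths of $N$ vertices, the *rails*, one for each trellis. They are joined by $N$ *rungs* according to the interleaver, and $v'$ denotes the other end of the rung at $v$. Each vertex carries a parity bit and each rung an information bit. The last vertex of each rail is a *terminal*.

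For each sent bit, let $w$ be the likelihood of the opposite value divided by that of the sent value. These ratios are i.i.d. and have moments of all real orders. The function $\gamma(s)=\mathbb Ew^s$ decreases strictly on $[0,1/2]$ from $\gamma(0)=1$. For a set of bits, $w(\cdot)$ denotes the product of the ratios. Thus if $\boldsymbol x^c$ is $\boldsymbol x$ flipped on a set $c$, then $w(c)=p(\boldsymbol x^c)/p(\boldsymbol x)$ is the product over the rungs of $c$ and the parity ones of its detours.

A *cycle word* is a cycle of $\mathcal G$ whose maximal rail segments all span links. We identify it with the word given by its rungs. A *step* from a vertex crosses its rung and then follows a link in either direction, and a *chain* is a sequence of steps. Summing $\mathbb Ew^s$ over the possible steps on infinite rails gives

$$\lambda(s)=2\gamma(s)\sum_{j\ge1}\gamma(s)^{d_j}.$$

We write $\lambda_J(s)$ for the same sum restricted to $j\le J$. The letter $B$ denotes constants independent of $N$.

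### 2.2 Turbo Decoding

Let $z(v)$ be the odds against the sent value in the prior used at $v$ by the decoder of its rail. In the notation of [7], this is $\exp(-2x_i(\beta\tilde x_i+\xi_r^i))$. Give each trellis path the weight $w(\text{parity ones})\prod_{\text{inputs }u}z(u)$. Let $Z_b(v)$ be the total weight of the paths with input $b$ at $v$, omitting the factor $z(v)$. Turbo decoding is the iteration

$$z^0(v)=w(vv'),\qquad z^{t+1}=F(z^t),\qquad F_v(z)=w(vv')\frac{Z_1(v')}{Z_0(v')}.\tag{1}$$

The belief odds at $v$ are $z(v)Z_1(v)/Z_0(v)$. The usual alternating schedule reads one rail at even times and the other at odd times, and $\boldsymbol\eta^t$ denotes the resulting vector of means. A positive fixed point of $F$ is an equilibrium, with parameter $\boldsymbol\theta^*=\boldsymbol\xi_1^*+\boldsymbol\xi_2^*$.

Removing the detour through $v$ from a path counted by $Z_1(v)$ leaves a path counted by $Z_0(v)$. Hence

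$$\frac{Z_1(v)}{Z_0(v)}\le\Psi_v(z):=\sum_{D}w(D)\prod_{u}z(u),\qquad F_v(z)\le\Phi_v(z):=w(vv')\Psi_{v'}(z).\tag{2}$$

Here $D$ runs over the detours having $v$ as an input, $w(D)$ is the product over its parity ones, and $u$ runs over its other inputs.

### 2.3 Density Evolution

The *ball* $\mathcal B_\rho(v)$ is the union of the non-backtracking walks of length at most $\rho$ that begin with the rung of $v$, without their starting point. It is *regular* if no such walk reaches a rail end or $v$, and no two end at the same vertex.

Fix $t$. Adding a shortest link at $v'$ exchanges the paths counted by $Z_0(v')$ and $Z_1(v')$. By induction, there are $B$ and $\rho_0$, depending on $t$, such that

$$|\ln z^t(v)|\le B\sum_{\text{bits of }\mathcal B_{\rho_0}(v)}|\ln w|,\tag{3}$$

whatever messages enter the ball from outside.

On a regular ball of radius $\rho$, consider the infimum and supremum of $z^t(v)$ over all entering messages. On the infinite tree of rails and rungs, they converge almost surely to a common limit $z^t_\infty$ as $\rho\to\infty$. To see this, note that a product of $\nu$ trellis matrices is positive by (E1), and so contracts Hilbert's projective metric. The contraction is uniform wherever the parity ratios and the bound (3) are bounded, which happens infinitely often on both sides of $v'$. The influence of the state distributions entering a long window around $v'$ therefore vanishes. The finitely many messages $z^{t-1}$ in the window converge by induction.

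Uniform entering messages give exact posterior odds on a finite tree. By martingale convergence, $z^t_\infty$ is the posterior odds given $t$ levels of rails. Let $e_t>0$ be the corresponding Bayes error. The density evolution threshold [14] is

$$\sigma^*=\sup\{\sigma: e_t\to0\}.$$

**Lemma 1.** *Let $\sigma<\sigma^*$. Then $\lambda(1/2)<1$. Moreover, for $0<s\le1/2$ and $\delta>0$, there are $t_0$, $\rho$, and functions $\zeta(v)\ge z^{t_0}(v)$ of $\mathcal B_\rho(v)$ that obey the bound (3) and satisfy $\mathbb E\zeta(v)^s\le\delta$ on regular balls.*

*Proof.* By channel degradation, $e_t\to0$ at $\sigma$ and at some larger noise level. The Bhattacharyya inequality gives $\mathbb E(z^t_\infty)^{1/2}\le2\sqrt{e_t}$. Take $t_0$ large and then $\rho$ large. Let $\zeta$ be the supremum above on regular balls, and the upper bound from (3) on other balls. Dominated convergence proves the second claim.

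Since $\lambda(1/2)$ increases strictly with $\sigma$, it remains to show that $e_t\to0$ implies $\lambda(1/2)\le1$. We adapt the erasure argument of [14]. Suppose $\lambda_J(1/2)>1$, and consider the $m=(2J)^n$ chains of $n$ steps with $j\le J$ from the root. The message $z_\infty^t$ at the end of each is the output of a symmetric channel with error probability $e_t$. Such a channel is a degraded erasure channel with erasure probability $2e_t$.

Replace these $m$ channels by erasure channels. When exactly one is erased, reveal the sent word up to a flip of the corresponding chain. Neither operation increases the Bayes error. By Chernoff's theorem, a chain of $d$ bits, where $n\le d\le Bn$, is then misjudged with probability $\gamma(1/2)^de^{-o(n)}$. Hence

$$e_{t+n}\ge2e_t(1-2e_t)^m\lambda_J(1/2)^ne^{-o(n)}.$$

For a large fixed $n$, the right side exceeds $2e_t$ once $e_t$ is small. This contradicts $e_t\to0$. $\square$

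As $\lambda(s)\to\infty$ for $s\to0$, there is a unique exponent $\alpha$ with

$$\lambda(\alpha)=1,\qquad0<\alpha<\tfrac12 .\tag{4}$$

## 3 The Properties of the Decoder below the Threshold

Fix $\sigma<\sigma^*$ and $s\in(\alpha,1/2]$, and write $\gamma=\gamma(s)$ and $\lambda=\lambda(s)<1$. "With high probability" (whp) means with probability tending to one as $N\to\infty$. Whp, all the ratios $w$, their inverses, and the values $\zeta(v)$ are at most $N^{o(1)}$. We work on this event in all pathwise estimates.

### 3.1 Posterior Distribution

For a graph $P$ mapped to $\mathcal G$, let $|P|$ be its number of vertices and $\tau(P)$ the number lying over terminals. Put

$$\chi(P)=|P|-\#\text{edges}(P)-\tau(P).$$

Consider a connected shape, made of oriented rail edges and rungs, with $n\le\ln^2N$ vertices. Each rail segment has at most $N$ positions on its rail, and is pinned if it contains a terminal. Any $m\le n$ prescribed rungs are present with probability at most $2N^{-m}$. Hence

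$$\mathbb E\,\#\{\text{copies of the shape with }\tau\text{ terminals}\}\le Bn^2N^{\chi}.\tag{5}$$

There are at most $8^nn^{2k}$ shapes with $n$ vertices and cycle rank $k$. Put $R=\lfloor(\ln N)/100\rfloor$, and call a cycle *short* if it has at most $3R$ vertices. Applying (5) to spanning subgraphs gives two facts.

- **(G1)** Whp, every connected subgraph with at most $9R$ vertices has $\chi\ge0$. In particular, short cycles are disjoint.
- **(G2)** For each $A$ there is $k$ such that, whp, every connected subgraph with at most $A\ln N$ vertices has cycle rank at most $k$.

A cycle word with $2k$ rungs can be traversed in $2k$ ways starting with a link of the first rail. So the expected number of short cycle words with $2k$ rungs and $d$ bits in all is at most $2\mu_{k,d}$ and tends to $\mu_{k,d}$, where

$$\sum_d\mu_{k,d}X^d=\frac1{2k}\Big(2X\sum_jX^{d_j}\Big)^{2k}.\tag{6}$$

Overlapping cycles have $\chi<0$. By (5) and factorial moments, these numbers therefore converge to independent Poisson variables. Since $\sum\mu_{k,d}\gamma^d<\infty$, dominated convergence also gives

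$$\lim_{\kappa\to0}\limsup_{N\to\infty}\ \mathbb P\big(0<|\ln w(C)|<\kappa\text{ for some short cycle word }C\big)=0.\tag{7}$$

**Lemma 2.** *For small $\kappa>0$, the sum $\sum_{\#c<\kappa N}(1+\#c)\,w(c)^s$ has bounded expectation. The words that are not unions of disjoint short cycle words contribute $o(1)$ to this expectation. Whp, the words with $\#c\ge\kappa N$ have posterior mass at most $e^{-\sqrt N}$.*

*Proof.* Let $A_n$ be the sum of $\gamma^{\text{parity weight}}$ over the input sequences of one encoder with $n$ ones. By (E2), the closed detours with $k$ inputs and a given start have total weight at most $B^k$. So do the open detours with $k$ inputs. For small $X$, it follows that

$$\sum_nA_nX^n\le(1+BX)\exp\Big(N\Big(\frac{\lambda}{2\gamma}X^2+BX^3\Big)\Big).$$

Taking $X^2=\gamma n/(\lambda N)$ and using Stirling's formula, we get for $1\le n<\kappa N$

$$\mathbb E\sum_{\#c=n}w(c)^s=\gamma^nA_n^2\Big/\binom Nn\le B\sqrt n\,\big(\lambda e^{B\sqrt\kappa}\big)^n.$$

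This proves the first claim. For fixed $n$, the part of $A_n$ with $j$ closed detours is $O(N^j)$. Here $j\le n/2$, with equality only if all detours are links. The part containing a link longer than $R/n$ is $o(N^{n/2})$. Dominated convergence in $n$ proves the second claim.

Finally, use Lemma 1 with $\delta=\kappa/8$. The decisions given by $z^{t_0}$ on the first rail can be wrong only where $\zeta(v)\ge1$. The expected number of irregular balls is $O(1)$. Given a graph with at most $\kappa N/8$ of them, the number of vertices on this rail with $\zeta(v)\ge1$ has mean at most $\kappa N/4$. Each channel output affects boundedly many of these vertices. By McDiarmid's inequality, the number reaches $\kappa N/2$ with probability $e^{-\Omega(N)}$. A posterior sample has the same joint law with the data as $\boldsymbol x$, so it is equally close to these decisions. The triangle and Markov inequalities finish the proof. $\square$

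In particular, $1/p(\boldsymbol x)$ is bounded in probability. Let $\mathcal U$ be the event that $\boldsymbol x$ is the unique maximizer of $p$. If an event $\mathcal E$ is determined by the graph and the received word, and excludes ties, then $\mathbb P(\mathcal E\cap\mathcal U)=\mathbb E[1_{\mathcal E}\,p(\hat{\boldsymbol x})]$. As $p(\hat{\boldsymbol x})\ge p(\boldsymbol x)$,

$$\mathbb P(\mathcal E\cap\mathcal U)\to0\quad\text{implies}\quad\mathbb P(\mathcal E)\to0.\tag{8}$$

It therefore suffices to analyze the decoder on $\mathcal U$.

### 3.2 Patterns

A *pattern* $P$ is a finite connected graph with a map $\phi$ to $\mathcal G$ that sends edges to edges and is injective on the edges at each vertex. It has the following additional structure.

- Each rail edge carries a nonzero state.
- Some vertices, including all those over terminals, are declared *free*. Their number is $f(P)$.
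- At every other vertex, the states on the left and right form a trellis transition other than $0\to0$. An absent edge counts as the zero state.
- If this transition has input 0, the vertex has no rung. If it has input 1 and no rung, the vertex is a *source*.

Patterns are counted up to isomorphism over $\mathcal G$. A pattern is *embedded* if $\phi$ is injective.

The *bits* of $P$ are its rungs and the parity ones at its non-free vertices. Let $W(P)$ be the product of $w$ over its bits and of $\zeta$ over its sources. For parameters $a,\varepsilon>0$, put

$$U(P)=N^{-\chi(P)}e^{2a|P|}\varepsilon^{f(P)}W(P)^s .$$

Declaring one more vertex free decreases $U$ by a factor of at most $N^{o(1)}$.

**Lemma 3.** *There are $a_0,\delta_0,\varepsilon>0$ and constants $B_k$ such that the following holds for $a\le a_0$, $\delta\le\delta_0$ and large $N$. The sum of $U(P)$ over embedded patterns with $|P|\le\ln^2N$ and cycle rank at most $k$ has expectation at most $B_k$. The patterns with a source contribute at most $B_k\delta$, and those with $|P|>n$ at most $B_ke^{-a_0n}$.*

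*Proof.* First we show that, for a fixed placement of a pattern with $n\le\ln^2N$ vertices,

$$\mathbb E\big[W(P)^s\mid\text{the rungs of }P\text{ are present}\big]\le2\gamma^{\#\text{bits}}\delta^{\#\text{sources}}.\tag{9}$$

A *return* is a non-backtracking walk of length at most $2\rho$ that begins with the rung of a source and ends on first reaching $P$, a rail end, or one of its own earlier vertices. Its last rung must land in a set of $O(n)$ vertices known before that rung is exposed. So $j$ vertex-disjoint returns exist with probability at most $(Bn^2/N)^j$.

Call a source *clean* if its ball is regular and disjoint from $P$ and from the balls of the other sources. Every unclean source lies within distance $2\rho$ of the start of a return. If a maximal disjoint family of returns has $j$ members, there are thus at most $Bj$ unclean sources.

Given the graph, each clean source contributes an independent factor of mean at most $\delta$. For the others we use (3), noting that each bit lies in boundedly many balls. The conditional expectation is at most $\gamma^{\#\text{bits}}\delta^{\#\text{sources}}B^j$, where $B$ may depend on $\delta$. Summing over $j$ proves (9).

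Next we show that the sum of

$$e^{4a_0|P|}\varepsilon^{f(P)}\gamma^{\#\text{bits}}\delta_0^{\#\text{sources}}\tag{10}$$

over all labelled tree shapes is finite for small $a_0,\varepsilon,\delta_0$. There are finitely many types of directed edge: a rung, or a rail edge with a state and a direction. The generating functions of the trees hanging beyond these edges form the least solution of a polynomial system $Y=Q(Y)$ with nonnegative coefficients.

Set $a_0=\varepsilon=\delta_0=0$ for the moment. By (E1), every non-free leaf is a source, so $Q(0)=0$. The entries of $\sum_mQ'(0)^m$ count paths without sources or free vertices. Between consecutive rungs, such a path is a link and contributes $\lambda<1$ in total. Its initial and final parts are runs of zero inputs, whose weights are summable by (E1) and (E2). Hence $q=\sum_mQ'(0)^m\mathbf 1$ is finite, and $Q(\kappa q)<\kappa q$ for small $\kappa>0$. This strict inequality persists for small positive parameters, and bounds the least solution.

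A shape of cycle rank $k$ becomes a tree when we delete $k$ suitable rungs and declare their ends free. This map is at most $(B|P|)^{2k}$-to-one, and decreases (10) by at most a constant factor. Now combine (5), (9) and (10). The spare factor $e^{2a_0|P|}$ absorbs the powers of $|P|$ and gives the tail bound. A source gives the extra factor $\delta/\delta_0$. $\square$

### 3.3 Sum over Trees

A tree pattern may use the same channel output many times, so (9) does not apply to it. We rearrange it into embedded patterns while preserving $\chi$.

**Lemma 4.** *Fix $A$ and $M$. Consider the tree patterns with at most $A\ln N$ vertices, at most $M$ of which lie over any one vertex of $\mathcal G$. Whp, the sum of $U$ over them is at most $N^{o(1)}$.*

*Proof.* By (G2), the image $H$ of such a tree $T$ has cycle rank at most a constant $k$. If $H$ is a tree, then $T$ is embedded. Otherwise let $H_0$ be the 2-core of $H$, and $T_0$ its preimage. A non-backtracking walk between vertices of $H_0$ stays in $H_0$, so $T_0$ is a tree.

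The core has at most $2k$ vertices of degree three. Hence $T_0$ has at most $2kM$ such vertices, and at most $2kM+2$ leaves. Let $S$ consist of the degree-three vertices of $H_0$ and the images of the leaves of $T_0$. This set is nonempty and of bounded size. It divides $H_0$ into *arcs*, which are paths with both ends in $S$ and no interior vertex in $S$.

Every vertex of $T_0$ over the interior of an arc has degree two in $T_0$. So $T_0$ consists of the vertices over $S$ and of complete lifts of arcs. By local injectivity, an arc has no more lifts than either of its ends has.

Number the lifts of each arc and of each vertex of $S$ by $1,2,\dots$. Reattach the $m$th lift of every arc to the $m$th lifts of its ends. Leave the edges outside $T_0$ where they are, and declare all vertices over $S$ free.

Each resulting component involves a single number $m$. It is embedded, because the subtree hanging from a vertex $u\in T_0$ maps injectively into the tree of $H$ hanging from $\phi(u)$. We obtain boundedly many embedded patterns $P_1,\dots,P_j$ of cycle rank at most $k$. No vertex or edge was created or lost, so $\sum_i\chi(P_i)=\chi(T)$ and

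$$U(T)\le N^{o(1)}\prod_iU(P_i).$$

To recover $T$ from this list, it suffices to specify $S$, the old attachments over $S$, and which vertices there were free. This allows at most $(\ln N)^B$ choices. By Lemma 3, the sum of $U$ over the possible $P_i$ is whp at most $\ln N$. The lemma follows. $\square$

**Lemma 5.** *For every $\kappa>0$ there are $a,\delta>0$ such that, outside an event of probability $\kappa+o(1)$, the event $\mathcal U$ implies*

$$\sum_Te^{-a|T|}U(T)\le N^{o(1)}.$$

*The sum is over the tree patterns of all sizes whose only free vertices lie over terminals.*

*Proof.* Assume (G1), and choose one rung, the *gate*, on each short cycle. Edges of $T$ over gates are *gate edges*. A *cell* is a subtree with at most $3R$ vertices and no gate edge. Its image contains no cycle, so a cell is embedded. By (G1) it meets at most one short cycle, and hence is adjacent to at most two gate edges.

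*Erasing turns.* A *turn* is a component of $T$ minus its gate edges that is a cell and is adjacent to two gate edges. Together with the gate, it forms an embedded unicyclic pattern, which we call a *ring*. By (G1), a ring contains no terminal and so has no free vertex.

Remove each turn and merge its two gate edges. This leaves a *reduced* tree, which has no turns. The original tree is determined by the reduced tree and a sequence of rings at each gate edge. The weight $U$ is multiplicative under this decomposition.

A ring without a source has no leaf. It must therefore be the short cycle $C$ of its gate, and $C$ must be a cycle word. Its weight is $e^{2a|C|}w(C)^s$, and $w(C)<1$ on $\mathcal U$. We make the following choices in order, with total failure probability at most $\kappa+o(1)$.

1. By Lemma 3, choose $n_0$ so that the sourceless rings with more than $n_0$ vertices have total weight at most $1/4$, even for $a=a_0$.
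2. By (7), choose $b\in(0,1/4)$ so that, on $\mathcal U$, all short cycle words have $w(C)^s\le1-3b$.
3. Choose $a\le a_0$ with $e^{2an_0}(1-3b)\le1-2b$.
4. By Lemma 3, choose $\delta$ so that the rings with a source have total weight at most $b$.

The rings at each gate now have total weight at most $1-b$. It remains to bound the sum of $b^{-g}e^{-an}U(T)$ over reduced trees, where $n=|T|$ and $g$ is the number of gate edges.

*Cutting reduced trees.* Take a tree of maximum degree three, rooted at a leaf, whose vertices have masses at most $L$. Repeatedly cut off a minimal descendant subtree of mass at least $L$. This gives parts of mass less than $3L$, and the number of cuts is at most the total mass divided by $L$.

Apply this with unit masses and $L=R$ to each component of $T$ minus its gate edges. A component with $m>3R$ vertices yields at most $2m/R$ cells, and is adjacent to at most $4m/R$ gate edges. Each smaller component is adjacent to at most one gate edge, as $T$ is reduced. Thus $g\le4n/R+1$, and $T$ is partitioned into at most $5n/R+2$ cells.

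Now root $T$ at a leaf. Give mass $R$ to the top vertex of each cell and mass 1 to the other vertices. Cut $T$ with $L=AR$, where $A\ge4$ is a constant. Each piece has fewer than $3AR$ vertices and meets at most $3A+1$ cells. After the ends of the cut edges are declared free, Lemma 4 applies to the pieces. The total mass is at most $6n+2R$, so the number $k$ of cuts satisfies $n\ge AkR/12$.

Each cut raises the total $\chi$ by one, which costs a factor $N$. Given the list of pieces, there are at most $(BR^2)^k$ ways to join them. So the reduced trees with $k$ cuts have total weight at most $N^{2k+o(1)}$, uniformly in $k$. On the other hand, for $A$ large in terms of $a$, and $N$ large,

$$b^{-g}e^{-an}\le b^{-1}e^{-an/2}\le b^{-1}N^{-3k}.$$

Summing over $k$ completes the proof. $\square$

### 3.4 Equilibrium and Stability

We work on $\mathcal U$ and on the event of Lemma 5, with $s\in(\alpha,1/2)$.

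Substitute (2) into itself down to time $t_0$, and use $z^{t_0}\le\zeta$. This bounds the belief odds at $v$ by a sum of products $V(T)$, indexed by *witness trees* $T$ rooted at $v$. A witness tree consists of detours joined by rungs. Each input of each detour is either joined to another detour or carries a factor $\zeta$. The latter occurs only $t-t_0$ rungs away from the root. Call $T$ *complete* if it has no factor $\zeta$.

Drawing each detour as a rail segment turns $T$ into a pattern of the kind summed in Lemma 5. At most $2^\tau$ unrooted witness trees give the same pattern, and $V(T)\le N^{o(1)\tau}W(T)$. A complete tree has at least two detours with a single input. These are open, so $\tau\ge2$. Since $\chi(T)=1-\tau$, Lemma 5 gives

$$\sum_Te^{a|T|}V(T)^s\le N^{1+o(1)},\qquad\sum_{T\text{ complete}}e^{a|T|}V(T)^s\le N^{-1+o(1)}.\tag{11}$$

A tree has at most $|T|$ roots, and an incomplete tree at time $t$ has at least $t-t_0$ vertices. By subadditivity of the $s$th power, the sum of all belief odds at time $t$ is at most

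$$\big(N^{-1+o(1)}+N^{1+o(1)}e^{-a(t-t_0)/2}\big)^{1/s}.\tag{12}$$

This is $o(N^{-2})$ when $t/\ln N\to\infty$.

We now fix $N$ and let $t\to\infty$. Let $\bar z$ be the increasing limit of the iterates $\Phi^t(0)$. Every vertex is the only input of one open detour, so $\Psi_v(0)>0$ and $\bar z>0$. Attaching that detour at $v$ turns the terms of $\Phi^{t-t_0}(\zeta)_v$ into witness trees. By (11), $\bar z$ is finite and the incomplete terms tend to zero. Thus

$$\bar z=\Phi(\bar z),\qquad\limsup_{t\to\infty}z^t\le\bar z .$$

To bound the Jacobian, differentiate $Z_1(v')/Z_0(v')$ with respect to $z(u)$. A path with inputs at both $u$ and $v'$ has them in one detour or in two. Removing these detours gives $\partial_uZ_1/Z_0\le\partial_u\Psi_{v'}+\Psi_{v'}\Psi_u$. Similarly, $Z_1\partial_uZ_0/Z_0^2\le\Psi_{v'}\Psi_u$. The derivative is the difference of these two nonnegative terms, so entrywise

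$$|F'(z)|\le\mathcal J(z):=\Phi'(z)+\Phi(z)\Psi(z)^T .$$

Put $h=\sum_{m\ge0}\Phi'(\bar z)^m\bar z$. The product $\Psi(\bar z)^Th$ counts complete trees with a root and a marked input. By (11),

$$\Psi(\bar z)^T\bar z\le\Psi(\bar z)^Th\le\sum_{T\text{ complete}}|T|^2V(T)\le1/N .\tag{13}$$

Hence $h$ is finite and positive, and

$$\mathcal J(\bar z)h=h-\bar z+\big(\Psi(\bar z)^Th\big)\bar z<h .$$

By continuity and monotonicity of $\mathcal J$, the map $F$ has Lipschitz constant less than one in the norm $\max_v|z(v)|/h(v)$ on a box slightly larger than $[0,\bar z]$. The orbit eventually stays in this box, so it converges to a fixed point $z^*\le\bar z$. This point is positive, because flipping a single input bounds $Z_1/Z_0$ below independently of $z$.

The Jacobian at $z^*$ has spectral radius less than one. This is the stability condition of [13] and [7, Theorem 3]. The failure probability in Lemma 5 is arbitrarily small, and (8) removes the restriction to $\mathcal U$. We have proved the following.

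**Theorem 1.** *Let $\sigma<\sigma^*$ and $t_N/\ln N\to\infty$. Whp, either there is a tie, or turbo decoding converges to a stable equilibrium $\boldsymbol\theta^*\in\mathbb R^N$ and*

$$\|\boldsymbol\eta^t-\hat{\boldsymbol x}\|_1\le N^{-2}\qquad\text{for all }t\ge t_N .\qquad\square$$

### 3.5 Decoding Error

**Expectation parameter.** Condition the posterior on the unions of short cycle words. Since these cycles are disjoint, each $C$ is then flipped independently with probability $w(C)/(1+w(C))$. By Lemma 2 and the inequality $p(\boldsymbol x^c)\le w(c)^s$, the conditioning changes the posterior mean by $o(1)$ in $\ell^1$, in probability.

The discarded mass is whp smaller than $p(\boldsymbol x)$. So, whp, a tie occurs exactly when some $w(C)=1$. Otherwise $\hat{\boldsymbol x}$ is obtained by flipping the cycles with $w(C)>1$, and

$$\Lambda_C:=\ln\frac{p(\hat{\boldsymbol x})}{p(\hat{\boldsymbol x}^C)}=|\ln w(C)|.$$

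The conditioned mean of bit $i$ is $\hat x_i\tanh(\Lambda_C/2)$ if $i\in C$, and $\hat x_i$ if $i$ lies on no short cycle word. With Theorem 1 this gives (15) below, and (7) gives the agreement of signs.

The limit law follows from the Poisson limit (6). Truncation to bounded $k,d$ is justified by $\sum k\mu_{k,d}\gamma^d<\infty$. The limit is almost surely positive because $\sum\mu_{k,d}=\infty$ and the cycles with $w(C)=1$ have finite total intensity.

**Curvature term.** Second derivatives of the mean of an exponential family are third cumulants. So the correction in [7, Theorem 5] equals

$$\boldsymbol K=\mathbb E_{p_0(\cdot;\boldsymbol\theta^*)}\big[(\boldsymbol x-\boldsymbol\eta(\boldsymbol\theta^*))\,c_1^\perp c_2^\perp\big],$$

where $\boldsymbol x$ is now the integration variable, and $c_r^\perp$ is the residual of $c_r$ after least squares regression on affine functions.

Compare $c_r$ with the affine function that agrees with it at $\hat{\boldsymbol x}$ and its $N$ neighbors. At distance $m$ from $\hat{\boldsymbol x}$, the difference is zero for $m\le1$ and is whp $O(Nm)$ in general. Theorem 1 gives $\mathbb E_{p_0}m(m-1)\le N^{-4}$. Hence $\mathbb E_{p_0}(c_r^\perp)^2=O(N^{-2})$, and $\|\boldsymbol K\|_1=O(1/N)$.

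**Natural parameter.** We again work on $\mathcal U$. Let $o_i$ be the true odds against $x_i$, and $o_i^*$ the belief odds at the equilibrium. Lemma 2 and (11) give, in probability,

$$\sum_i\Big(\sum_{c\ni i,\ \#c<\kappa N}w(c)\Big)^s=O(1),\qquad\sum_i(o_i^*)^s\le N^{-1+o(1)}.$$

Here $s>\alpha$ is arbitrarily close to $\alpha$, and the larger words have mass at most $e^{-\sqrt N}$. For all but $o(N)$ bits, we conclude that

$$o_i\le N^{-1/\alpha+o(1)},\qquad o_i^*\le N^{-2/\alpha+o(1)}.\tag{14}$$

The next lemma shows that both exponents are attained.

**Lemma 6.** *Fix $\kappa>0$, and choose a rung $vv'$ uniformly at random. Whp, it lies on a cycle word of weight at least $N^{-1/\alpha-\kappa}$. Whp, each of $v$ and $v'$ also starts a chain of $O(\ln N)$ steps, of weight at least $N^{-1/\alpha-\kappa}$, whose end is joined by a rung to a terminal.*

*Proof.* Fix $u\in(0,\alpha)$, and choose $J$ so that $\lambda_J(\alpha_J)=1$ for some $\alpha_J\in(u,\alpha)$. Use only steps with $j\le J$, and call $-\ln w$ the *cost*. Weighting steps by $w^{\alpha_J}$ gives a probability law with mean cost $-\lambda_J'(\alpha_J)>0$. By the law of large numbers under this law, there are an even $n$ and $L>0$ such that the expected number $m$ of $n$-step chains of cost at most $L$ exceeds $e^{uL}$.

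On the infinite tree, concatenating such chains defines a Galton–Watson process with bounded offspring and mean $m>1$. With positive probability it grows like $m^g$ in generation $g$. If we start copies from the ends of all chains of a large fixed length, this probability becomes arbitrarily close to one. The initial chains cost $o(\ln N)$.

Run two such explorations in $\mathcal G$, exposing rungs as needed. Choose the initial lengths so that their fronts lie on opposite rails. A *collision* occurs when a new rung lands within $2J$ periods of a rail end or of a vertex already used. Discard the boundedly many individuals affected by each collision.

Whp there is no collision before both fronts reach size $N^{1/4}$. Continue until each has at least $2N^{1/2+\kappa'}$ members, where $0<\kappa'<1/20$. This takes $O(N^{1/2+\kappa'}\ln N)$ exposures, so whp there are at most $N^{3\kappa'}$ collisions. By Hoeffding's inequality, every generation in this stage multiplies the front by at least $(1-o(1))m$. Thus both fronts retain at least $N^{1/2+\kappa'}$ vertices with unexposed rungs, each reached at cost at most

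$$\frac{1/2+\kappa'}{u}\ln N+o(\ln N).$$

The probability that no rung joins the two fronts is at most $\exp(-N^{2\kappa'})$. A joining rung costs $o(\ln N)$.

Starting the explorations from $v$ and $v'$ gives the cycle word. Starting them from one of these vertices and from a terminal gives a chain. Finally, take $u$ close to $\alpha$ and $\kappa'$ small. $\square$

The cycle word $C$ gives $o_i\ge w(C)p(\boldsymbol x)\ge N^{-1/\alpha-o(1)}$. At the equilibrium, (13) gives

$$Z_0\le\prod_D\Big(1+w(D)\prod_{\text{inputs }u}z^*(u)\Big)\le\exp\big(\Psi(\bar z)^T\bar z\big)\le e^{1/N}.$$

In (1), keep only the term of $Z_1$ given by the next link of the chain. At the terminal, keep the open detour with one input. This yields $z^*(v),z^*(v')\ge N^{-1/\alpha-o(1)}$, and therefore

$$o_i^*=\frac{z^*(v)z^*(v')}{w(vv')}\ge N^{-2/\alpha-o(1)}.$$

So both bounds in (14) are equalities for all but $o(N)$ bits. The odds associated with $\boldsymbol\theta$ are $\exp(-2x_i(\beta\tilde x_i+\theta^i))$, and $\beta\tilde x_i=o(\ln N)$. Applying (8) once more, we obtain the main result.

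**Theorem 2.** *Let $\sigma<\sigma^*$, let $\alpha$ be given by (4), and fix $\kappa>0$. Whp, either there is a tie, or the equilibrium $\boldsymbol\theta^*$ reached by turbo decoding has the following properties.*

1. *The signs of $\boldsymbol\eta(\boldsymbol\theta^*)$ and $\boldsymbol\eta_{MPM}$ agree with $\hat{\boldsymbol x}$ in all $N$ positions, and*

$$\boldsymbol\eta_{MPM}=\boldsymbol\eta(\boldsymbol\theta^*)-\sum_C\frac{2}{1+e^{\Lambda_C}}\,\hat{\boldsymbol x}|_C+\boldsymbol r,\qquad\|\boldsymbol r\|_1\le\kappa .\tag{15}$$

   *Here $C$ runs over the short cycle words, and $\hat{\boldsymbol x}|_C$ equals $\hat{\boldsymbol x}$ on the information bits of $C$ and zero elsewhere.*

2. *For all but $\kappa N$ positions $i$,*

$$\Big|\frac{\hat x_i\,\theta^{*i}}{\ln N}-\frac1\alpha\Big|\le\kappa,\qquad\Big|\frac{\hat x_i\,\theta^i_{MPM}}{\ln N}-\frac1{2\alpha}\Big|\le\kappa .\tag{16}$$

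3. *The curvature term satisfies $\|\boldsymbol K\|_1=O(1/N)$.*

*Moreover, take a Poisson process of pairs $(k,d)$ with intensities $\mu_{k,d}$, and mark each point by an independent sum $S_d$ of $d$ copies of $\ln w$. Conditionally on the absence of a tie,*

$$\|\boldsymbol\eta_{MPM}-\boldsymbol\eta(\boldsymbol\theta^*)\|_1\ \longrightarrow\sum_{\text{points with }S_d\ne0}\frac{4k}{1+e^{|S_d|}}$$

*in distribution, and the limit is almost surely finite and positive. The probability of a tie tends to $1-\exp(-\sum_{k,d}\mu_{k,d}\mathbb P(S_d=0))$. This is less than one on the BSC and zero on the Gaussian channel.* $\square$

## 4 Discussion

The two questions left open in [7] were the accuracy and the convergence of the decoder. Theorems 1 and 2 answer both for random interleavers below the threshold, in the absence of ties. The decoder makes the same decisions as MPM decoding, including its mistakes, but it is too confident in them.

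The overconfidence looks different in the two coordinate systems. In the expectation parameter it is concentrated on short cycle words, each of which behaves like the single loop of [16]. The correction (15) can be computed from the decoder's decisions, the interleaver and the received word. It removes an error of order one that the second order expansion does not detect.

In the natural parameter, almost every bit is affected. The true uncertainty of a typical bit comes from one long cycle. The uncertainty seen by the decoder comes from two chains to the open ends of the trellises, each as costly as that cycle. This explains the factor two in (16), and shows that $\boldsymbol\theta^*/2$ is the correct first order estimate of $\boldsymbol\theta_{MPM}$ in almost every coordinate. The argument uses the open ends, so this factor depends on the treatment of termination.

Our results do not cover ties on the BSC, where a ring has weight one and the geometric series in Lemma 5 diverges. They also leave open structured interleavers and noise levels at or above the threshold.
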